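# Exploring the Deterministic Limit of Generative Adversarial Imitation Learning: Modal Cloning and the Exact Probability of Failure

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative adversarial imitation learning with a deterministic policy (DE-GAIL) can be modeled as the limit of a Gaussian policy whose noise tends to zero. We compute this limit. For arbitrary dynamics satisfying a qualitative coverage condition, the rescaled Jensen–Shannon objective converges to a *behavioral cloning* objective, in which the learner's state distribution does not appear. We then determine when training fails. For kernel policies on a connected state space and an expert with noise $\tau$, training takes $\exp(\Delta^2/2\tau^2)$ steps up to polynomial factors, where $\Delta$ is the smallest initial action error over all states. The failure probability therefore tends to the probability that the initial policy agrees with the expert nowhere. Fitting one demonstration pair at initialization removes this failure. Finally, we find a sharp threshold in the reward. If it behaves like $D^\alpha$ for small discriminator output $D$, then DE-GAIL avoids compounding errors exactly when $\alpha<1$. The standard reward, clipped or not, has $\alpha=1$.

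## 1 Introduction

Imitation learning builds a controller from an expert's demonstrations. Behavioral cloning fits the expert's actions at the expert's states, and its errors can compound over the horizon (Ross and Bagnell 2010). Generative adversarial imitation learning (GAIL) instead matches state-action distributions by means of a discriminator (Ho and Ermon 2016). Its advantage over cloning is that it accounts for the states the learner visits (Xu, Li, and Yu 2020).

GAIL is run with stochastic policies (ST-GAIL) and with deterministic ones (DE-GAIL). Deterministic variants can need far fewer interactions (Kostrikov et al. 2019). However, Wang et al. (2024) found that over a third of their DE-GAIL runs failed from the start, depending on the seed, whereas all ST-GAIL runs converged. They modeled DE-GAIL by a Gaussian policy with a kernel mean and vanishing covariance. They attributed the failures to an exploding gradient estimator and proposed a reward clipping method, CREDO.

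What does GAIL optimize in this limit, and what decides whether a run fails? Existing theory does not say. The Jensen–Shannon (JS) divergence tends to $\log2$ for every policy, as it does for singular generators (Arjovsky and Bottou 2017), so guarantees stated in terms of its value become empty. The deterministic policy gradient theorem (Silver et al. 2014) needs a fixed reward, while the GAIL reward changes with the covariance.

We answer both questions in the model of Wang et al., with an optimal discriminator and exact updates. Our contributions are as follows.

- We identify the deterministic limit for a family of rewards. For the standard reward it is cloning by modal regression (Theorem 1).
- We determine the training time from every initialization up to polynomial factors, and hence the exact limiting failure probability (Theorems 2 and 3, Corollary 2).
- We characterize the rewards in this family that avoid compounding errors (Theorem 4). We also give an initialization whose failure probability tends to zero (Proposition 2).

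## 2 Evidence from a Simple Calculation

This section is informal. Let the learner play $\mathcal N(h(s),\sigma^2I_k)$. Write $d^h,d^E$ for the state densities of the learner and the expert, and $q_s$ for the expert's action density. At state $s$, the learner's state-action density exceeds the expert's in a ball of radius about $\sigma\sqrt{2\ell}$, where
$$\ell=k\log\frac1\sigma+\log\frac{d^h(s)}{d^E(s)\,q_s(h(s))}.$$
The overlap of the two distributions comes mainly from expert mass in this ball. It is proportional to $\sigma^k\ell^{1+k/2}d^E(s)q_s(h(s))$. This suggests two things.

- The learner's state distribution enters only through a lower-order term of $\ell$. In the limit, the objective should ignore where the learner goes.
- For a narrow expert, $q_s(h(s))$ is negligible unless $h(s)$ is near the expert's mean. Learning should require a state where the two agree.

For example, take $s\in[-1,1]$, an expert with mean zero, and $h_0(s)=b+Ws$ with independent standard Gaussian $b,W$. The policies agree somewhere exactly when $|b|\le|W|$. Corollary 2 confirms that the failure probability tends to $1/2$.

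## 3 The Deterministic Limit of GAIL: A Probability View

### 3.1 Background and Notation

**Markov decision process.** The MDP has a standard Borel state space $\mathcal S$, actions in $\mathbb R^k$, transition kernel $p_M$, initial law $p_0$ and discount $\gamma\in[0,1)$. The learner is $\pi_h(\cdot|s)=\mathcal N(h(s),\sigma^2I)$. Its normalized discounted state and state-action distributions are $d^h$ and $\rho^h$; both depend on $\sigma$. Those of the expert are $d^E$ and $\rho^E$.

The expert's action densities $q_s$ are uniformly bounded and uniformly equicontinuous. A *Gaussian expert* has $q_s=\mathcal N(h_E(s),\tau^2I)$, and then we write $e=h-h_E$. The standard normal density on $\mathbb R^k$ is $\varphi$.

**Generative adversarial imitation learning.** The optimal discriminator is $D^*=w/(1+w)$, where $w=\rho^E/\rho^h$. We write rewards as functions of $w$.

**Definition 1.** A continuous nondecreasing reward $r:[0,\infty)\to[0,\infty)$ has *order* $\alpha>0$ if $r(w)\sim cw^\alpha$ as $w\to0$ for some $c>0$, and $r(w)=O(\sqrt w)$ as $w\to\infty$.

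Define
$$\Phi(x,y)=\int_0^x r(y/t)\,dt,\qquad J_\sigma(h)=\int\Phi(\rho^h,\rho^E),\qquad Z_\sigma=\sigma^k\int\Phi(\sigma^{-k}\varphi(z),1)\,dz.$$
Since $\Phi$ is homogeneous of degree one, $J_\sigma$ does not depend on the dominating measure. Since $\partial_x\Phi=r(y/x)$, the gradient of $J_\sigma$ is the policy gradient for the current reward $r(w)$.

The standard reward is $-\log(1-D^*)=\log(1+w)$, called PLR by Wang et al. It has order one and gives
$$J_\sigma=2\log2-2D_{\rm JS}(\rho^h,\rho^E).$$
Supplementary Material D lists other rewards. Each result below says which of the following assumptions it uses.

**Assumption 1 (coverage).** For the policy class $\mathcal H$ and the given expert, there is a measurable $b:\mathcal S\to(0,\infty)$ such that $d^h\ge b\,d^E$ for all $h\in\mathcal H$ and $\sigma\le1$.

No lower bound on $b$ is required. Since $d^h\ge(1-\gamma)p_0$, the assumption holds whenever $d^E\ll p_0$, even for deterministic or discontinuous dynamics.

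**Assumption 2 (smooth dynamics).** The law $p_M(\cdot|s,a)$ has a density with respect to $p_0$. This density and its first two derivatives in $a$ are uniformly bounded.

Assumption 2 implies Assumption 1.

**Assumption 3 (kernel policies).** The space $\mathcal S$ is a compact connected metric space, and $p_0(B(s,t))\ge c_0t^d$ for all $s$ and $t\le1$. The class $\mathcal H=\mathcal H_\kappa^k$ is a reproducing kernel Hilbert space with $\kappa(s,s)\le1$ and $\|\kappa(s,\cdot)-\kappa(s',\cdot)\|\le\operatorname{dist}(s,s')$. The expert is Gaussian with $h_E\in\mathcal H$.

Thus every $v\in\mathcal H$ is bounded by $\|v\|$ and is $\|v\|$-Lipschitz.

### 3.2 Modal Cloning in GAIL

**Theorem 1.** *Let $r$ have order $\alpha$, and put*
$$M(h)=\mathbb E_{s\sim d^E}\,q_s(h(s)).$$
*The following hold as $\sigma\to0$.*

*(a) If $\alpha<1$, then uniformly over all measurable $h$ and all dynamics,*
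$$\frac{J_\sigma(h)}{Z_\sigma}-\int (d^h)^{1-\alpha}\big(d^E\,q_s(h(s))\big)^\alpha\longrightarrow0.$$

*(b) If $\alpha\ge1$ and Assumption 1 holds, then $J_\sigma/Z_\sigma\to M$ uniformly on $\mathcal H$.*

*(c) If $\alpha\ge1$ and Assumptions 2 and 3 hold, then $\nabla J_\sigma/Z_\sigma\to\nabla M$ uniformly on bounded subsets of $\mathcal H$.*

**Corollary 1.** *Under Assumption 1, uniformly on $\mathcal H$,*
$$D_{\rm JS}(\rho^h,\rho^E)=\log2-\frac{(2\pi)^{k/2}}{2\,\Gamma(2+k/2)}\,\sigma^k\Big(k\log\frac1\sigma\Big)^{1+k/2}\big(M(h)+o(1)\big).$$

**Proof** See Supplementary Material A.

The functional $M$ is the modal regression objective (Feng, Fan, and Suykens 2020) on the expert's data. It involves no rollout of the learner.

**Remark 1.** By (c), the exact JS gradient tends to zero. The explosion discussed by Wang et al. concerns a one-sample estimator, and we do not use their result. Clipping PLR from above leaves its order unchanged. So does computing it from their imperfect discriminator, which multiplies $w$ by a constant. Neither changes the limit.

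### 3.3 Training Failure in GAIL

**Definition 2.** The *contact gap* of an initial policy is $\Delta=\min_s|h_0(s)-h_E(s)|$. For fixed $\varepsilon\in(0,1]$, the *training time* $T$ is the first time at which $\|h-h_E\|_\infty\le\varepsilon\tau$.

We remove the vanishing common factor by setting $\hat J=(2\pi\tau^2)^{k/2}J_\sigma/Z_\sigma$. With $\eta=\tau^2/2$, consider two updates.

- **Gradient:** $h_{n+1}=h_n+\eta\nabla\hat J(h_n)$.
- **Proximal:** $h_{n+1}$ maximizes $\hat J(h)-\|h-h_n\|^2/(2\eta)$ over $\mathcal H$, up to an error $\sigma$.

**Theorem 2.** *Let $\alpha\ge1$ and let Assumption 3 hold. Use the proximal update under Assumption 1, or the gradient update under Assumption 2. For each $h_0\in\mathcal H$ there is $C$ such that, for all small $\tau$ and all $\sigma\le\sigma_0(\tau,h_0)$,*
$$\Big|\log(1+T)-\frac{\Delta^2}{2\tau^2}\Big|\le C\log\frac1\tau.$$
*If $\Delta=0$, then $T\le C\tau^{-d-2}$.*

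**Proof** See Supplementary Material B.1.

One state of agreement suffices, however large the error is elsewhere. A policy that is slightly wrong at every state needs exponential time.

Theorem 2 takes $\sigma\to0$ first. For polynomial policies a fixed noise ratio suffices, and the polynomial rate can be found exactly.

**Theorem 3.** *Let Assumptions 2 and 3 hold. Let $\mathcal S\subset\mathbb R^d$ be a convex body on which $p_0$ has a density bounded above and away from zero. Let $\mathcal H$ consist of the polynomial maps of degree at most $p$.*

*For every $R$ and $\varepsilon$ there is $\lambda_0>0$ with the following property. Fix $\lambda\in(0,\lambda_0]$, put $\sigma=\lambda\tau$, and let $\|e_0\|<R$. As $\tau\to0$, every solution of $\dot h=-\nabla D_{\rm JS}(\rho^h,\rho^E)$ satisfies*
$$\log(1+T)=\frac{\Delta^2}{2(\sigma+\tau)^2}+O\Big(\log\frac1\tau\Big).$$
*If $e_0$ has an interior zero and its Jacobian has rank $k$ at every zero in $\mathcal S$, then $T=\Theta(\tau^{-k})$.*

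**Proof** See Supplementary Material B.2.

Call a run *failed* if $T>N_\tau$. Here $N_\tau$ is any budget with $\log N_\tau/\log(1/\tau)\to\infty$ and $\tau^2\log N_\tau\to0$. Updates are chosen measurably.

**Corollary 2.** *For a random $h_0$ in the setting of Theorem 2,*
$$\lim_{\tau\to0}\limsup_{\sigma\to0}\big|\Pr(\text{failure})-\Pr(\Delta>0)\big|=0.$$
*In the setting of Theorem 3, with $\|e_0\|<R$ almost surely, $\Pr(\text{failure})\to\Pr(\Delta>0)$.*

*Suppose that $\mathcal S$ is the centered ball of radius $\varrho$ in $\mathbb R^d$ and $e_0(s)=b+Ws$, where $(b,W)\ne0$ is spherically symmetric. Then $\Pr(\Delta>0)=1$ if $k>d$. Otherwise, with independent chi-squared variables,*
$$\Pr(\Delta>0)=\Pr\big(\chi^2_k>\varrho^2\chi^2_{d-k+1}\big).$$

**Proof** See Supplementary Material B.3.

**Remark 2.** For PLR, $J_\sigma$ is the learner's mean reward plus $\mathbb E_{\rho^E}[-\log D^*]$. The proof of Theorem 3 shows that both terms stay exponentially small during a run with $\Delta>0$. These are two symptoms reported by Wang et al.: rewards near zero, and $D\approx1$ on expert data.

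ST-GAIL is the opposite regime, in which the learner is wider than the expert. In the next statement, $\Lambda$ is the sensitivity constant of the dynamics from Lemma 3.

**Proposition 1.** *Take the MDP, policy class and flow of Theorem 3, but fix $\sigma$ and let $\tau\to0$. Then $J_\sigma(h)/Z_{\tau/\sigma}\to\mathbb E_{s\sim d^h}\,\varphi(e(s)/\sigma)>0$ for every $h$. If $\|e_0\|<\min\{\sigma,1/\Lambda\}$, the flow reaches any fixed accuracy in the supremum norm in time $O(\tau^{-k})$, whatever the value of $\Delta$.*

**Proof** See Supplementary Material B.4.

On this ball of initial policies, ST-GAIL always makes progress in polynomial time, while DE-GAIL stalls whenever $\Delta>0$.

### 3.4 Relieving Compounding Errors with Reward Modification

We now drop the requirement $h_E\in\mathcal H$. Let the task reward $f(s,a)\in[0,1]$ be 1-Lipschitz in $a$, and put $\operatorname{Gap}(h)=\mathbb E_{\rho^E}f-\mathbb E_{\rho^h}f$. The difference in discounted returns is $\operatorname{Gap}(h)/(1-\gamma)$.

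Call $h$ *$\delta$-good* if $d^E(h\ne h_E)\le\delta$ and $\mathrm{TV}(d^h,d^E)\le\delta$ for all small $\sigma$. Let $\hat h_\sigma$ maximize $J_\sigma$ over $\mathcal H$ up to $o(Z_\sigma)$.

**Theorem 4.** *Let the expert be Gaussian and let $r$ have order $\alpha$.*

*(a) If $\alpha<1$, then for every MDP and every class containing a $\delta$-good policy,*
$$\limsup_{\sigma\to0}\operatorname{Gap}(\hat h_\sigma)\le\sqrt{\frac{8\delta}{\min\{\alpha,1-\alpha\}}}+2\tau\sqrt k.$$

*(b) Let $\alpha\ge1$, $\delta\in(0,1/2]$ and $\gamma\in(0,1)$. There are a four-state MDP and a one-dimensional linear class, containing a $\delta$-good policy for all small $\tau$, such that*
$$\lim_{\tau\to0}\lim_{\sigma\to0}\operatorname{Gap}(\hat h_\sigma)=\frac{(1-\delta)\gamma\delta}{2(1-\gamma)+\gamma\delta}.$$

**Proof** See Supplementary Material C.1.

The bound in (a) does not depend on the horizon. The gap in (b) tends to $1-\delta$ as $\gamma\to1$. Thus DE-GAIL with PLR compounds errors as cloning does, and DE-GAIL with the reward $\sqrt D$ does not.

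### 3.5 Anchoring the Initial Policy

Contact can be created before training. Draw one expert pair $(s_1,a_1)$, independently of $h_0$, and start from
$$h_0'=h_0+\frac{\kappa(s_1,\cdot)}{\kappa(s_1,s_1)}\big(a_1-h_0(s_1)\big).$$

**Proposition 2.** *In the setting of Theorem 2, suppose that $\inf_s\kappa(s,s)>0$. For every law of $h_0$, training from $h_0'$ satisfies $\lim_{\tau\to0}\limsup_{\sigma\to0}\Pr(\text{failure})=0$.*

**Proof** See Supplementary Material C.2.

## 4 Conclusion

Under coverage, standard GAIL becomes modal cloning as the policy becomes deterministic. It then loses its protection against compounding errors, and its training time is set by the smallest initial action error. Reward clipping changes neither conclusion. A reward of order below one repairs the first problem, and anchoring repairs the second.

The results concern population discriminators and exact updates. We do not claim that a particular neural implementation is in this regime. The time lower bounds do not cover methods that rescale every gradient to unit length. For $\alpha<1$ we analyze the maximizers but not the time needed to find them.

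## References

- Arjovsky, M.; Bottou, L. 2017. Towards principled methods for training generative adversarial networks. *ICLR*.
- Brudnyi, Yu.; Ganzburg, M. 1973. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7.
- Chen, M.; et al. 2020. On computation and generalization of generative adversarial imitation learning. arXiv:2001.02792.
- Chirra, S. R.; Teoh, J.; Paruchuri, P.; Varakantham, P. 2025. On discovering algorithms for adversarial imitation learning. arXiv:2510.00922.
- Ciosek, K. 2022. Imitation learning by reinforcement learning. arXiv:2108.04763.
- Feng, Y.; Fan, J.; Suykens, J. 2020. A statistical learning approach to modal regression. *JMLR* 21.
- Ghasemipour, S. K. S.; Zemel, R.; Gu, S. 2019. A divergence minimization perspective on imitation learning methods. *CoRL*.
- Guan, Z.; Xu, T.; Liang, Y. 2021. When will generative adversarial imitation learning algorithms attain global convergence. arXiv:2006.13506.
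- Han, H.; Yang, H. 2026. Non-uniform noise-to-signal ratio in the REINFORCE policy-gradient estimator. arXiv:2602.01460.
- Ho, J.; Ermon, S. 2016. Generative adversarial imitation learning. *NeurIPS*.
- Ke, L.; et al. 2019. Imitation learning as $f$-divergence minimization. arXiv:1905.12888.
- Kittaneh, F.; Manasrah, Y. 2010. Improved Young and Heinz inequalities for matrices. *J. Math. Anal. Appl.* 361.
- Kostrikov, I.; et al. 2019. Discriminator-actor-critic. *ICLR*.
- Li, C. T.; Farnia, F. 2023. Mode-seeking divergences: theory and applications to GANs. *AISTATS*.
- Liu, W.; Pokharel, P.; Príncipe, J. 2007. Correntropy: properties and applications in non-Gaussian signal processing. *IEEE Trans. Signal Process.* 55.
- Mei, S.; Bai, Y.; Montanari, A. 2018. The landscape of empirical risk for nonconvex losses. *Ann. Statist.* 46.
- Prékopa, A. 1973. On logarithmic concave measures and functions. *Acta Sci. Math.* 34.
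- Reddy, S.; Dragan, A.; Levine, S. 2020. SQIL: imitation learning via reinforcement learning with sparse rewards. *ICLR*.
- Ross, S.; Bagnell, J. A. 2010. Efficient reductions for imitation learning. *AISTATS*.
- Shannon, M.; et al. 2020. Non-saturating GAN training as divergence minimization. arXiv:2010.08029.
- Silver, D.; et al. 2014. Deterministic policy gradient algorithms. *ICML*.
- Simchowitz, M.; Pfrommer, D.; Jadbabaie, A. 2025. The pitfalls of imitation learning when actions are continuous. arXiv:2503.09722.
- Wang, W.; et al. 2024. Exploring gradient explosion in generative adversarial imitation learning: a probabilistic perspective. *AAAI*. arXiv:2312.11214.
- Xu, T.; Li, Z.; Yu, Y. 2020. Error bounds of imitating policies and environments. arXiv:2010.11876.
- Zhang, Y.; Cai, Q.; Yang, Z.; Wang, Z. 2020. Generative adversarial imitation learning with neural networks: global optimality and convergence rate. arXiv:2003.03709.
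- Zhou, H.; Li, S.; Braverman, A.; Zhang, W. 2026. Provable benefits of regularization: fast rates for adversarial imitation learning. arXiv:2609.35698.

---

# Supplementary Material

## A Analysis of the Deterministic Limit

Put $\beta=\max\{1-\alpha,0\}$ and $\psi(t)=\Phi(t,1)$, so that $\Phi(x,y)=y\psi(x/y)$. The function $\psi$ is concave and increasing, and $\psi(t)\le C\sqrt t$ for $t\le1$. The function $\Phi$ is concave, is nondecreasing in each variable, and vanishes on both axes. In particular,
$$0\le x\,\partial_x\Phi\le\Phi,\qquad 0\le y\,\partial_y\Phi\le\Phi.\tag{1}$$
Let $\Psi(x)=\int\psi(x\varphi(z))\,dz$, so that $Z_\sigma=\sigma^k\Psi(\sigma^{-k})$.

### A.1 Three lemmas

**Lemma 1.** *For every $t>0$, $\Psi(tx)/\Psi(x)\to t^\beta$ as $x\to\infty$. For PLR,*
$$\Psi(x)\sim\frac{(2\pi)^{k/2}}{\Gamma(2+k/2)}(\log x)^{1+k/2}.$$

**Proof.** Suppose first that $\alpha<1$. Then $\psi(t)\sim ct^\beta/\beta$ at infinity. For $x\ge1$,
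$$x^{-\beta}\psi(x\varphi)\le C\big(\varphi^\beta+\varphi^{\min\{\beta,1/2\}}\big).$$
Dominated convergence gives $\Psi(x)\sim(c/\beta)x^\beta\int\varphi^\beta$.

Otherwise, put $j=1$ if $\alpha=1$ and $j=0$ if $\alpha>1$. Then $\psi(t)\sim c'(\log t)^j$ for some $c'>0$, with $c'=1$ for PLR. Setting $\ell=\log x$ and $z=\sqrt\ell\,\zeta$ gives
$$\frac{\Psi(x)}{\ell^{j+k/2}}=\int\ell^{-j}\psi\big(\varphi(0)e^{\ell(1-|\zeta|^2/2)}\big)\,d\zeta\longrightarrow c'\int_{|\zeta|^2<2}(1-|\zeta|^2/2)^j\,d\zeta.$$
Here the integrand is dominated, for $\ell\ge1$, by $C\min\{1,e^{(1-|\zeta|^2/2)/2}\}$. For $j=1$, the last integral is $(2\pi)^{k/2}/\Gamma(2+k/2)$. ∎

The contribution of one state is
$$G_\sigma(x,m;q)=\sigma^k\int\Phi\big(x\sigma^{-k}\varphi(z),\,q(m+\sigma z)\big)\,dz.$$
It is concave and nondecreasing in $x$, and it vanishes at $x=0$.

**Lemma 2.** *Let $x$ range over a compact subset of $(0,\infty)$. Let $q$ range over a uniformly bounded, uniformly equicontinuous family of densities. The following limits hold as $\sigma\to0$.*

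1. *$G_\sigma/Z_\sigma\to x^\beta q(m)^{1-\beta}$, uniformly in $x,m,q$.*
2. *If $\beta=0$, then $x\,\partial_xG_\sigma/Z_\sigma\to0$, uniformly in $x,m,q$.*
3. *If $\beta=0$ and $q=\varphi$, then $\nabla_mG_\sigma/Z_\sigma\to\nabla\varphi(m)$, uniformly in $x$ and bounded $m$.*

**Proof.** (1) Define
$$f_\sigma(x,y)=\frac{\sigma^k}{Z_\sigma}\int\Phi(x\sigma^{-k}\varphi(z),y)\,dz=\frac{y\,\Psi(x\sigma^{-k}/y)}{\Psi(\sigma^{-k})},$$
with $f_\sigma(x,0)=0$. By Lemma 1, $f_\sigma\to x^\beta y^{1-\beta}$ pointwise. These functions are monotone in each variable and the limit is continuous. The convergence is therefore uniform on compact subsets of $(0,\infty)\times[0,\infty)$.

On $|z|>\sigma^{-1/2}$, for bounded $y$ and small $\sigma$, the integrand is at most $C\sigma^{-k/2}\sqrt{\varphi(z)}$. Since $\sigma^k/Z_\sigma\le1/\Psi(1)$, this region contributes $o(1)$ to both $f_\sigma$ and $G_\sigma/Z_\sigma$. On the remaining region, $|q(m+\sigma z)-q(m)|\le\omega_\sigma$, where $\omega_\sigma\to0$. Hence
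$$f_\sigma\big(x,(q(m)-\omega_\sigma)_+\big)-o(1)\le G_\sigma/Z_\sigma\le f_\sigma\big(x,q(m)+\omega_\sigma\big)+o(1).$$

(2) Concavity gives $0\le\frac x2\partial_xG_\sigma(x)\le G_\sigma(x)-G_\sigma(x/2)$. The right side is $o(Z_\sigma)$ by part 1.

(3) We have
$$\nabla_mG_\sigma=\sigma^k\int\partial_y\Phi\big(x\sigma^{-k}\varphi(z),\varphi(m+\sigma z)\big)\,\nabla\varphi(m+\sigma z)\,dz.$$
By Eq. (1), the integrand has norm at most $|m+\sigma z|\,\Phi(x\sigma^{-k}\varphi(z),1)$. This justifies the differentiation and makes the region $|z|>\sigma^{-1/2}$ negligible. The corresponding bound for $\partial_x\Phi$ shows that $G_\sigma$ is $C^1$ in $(x,m)$.

On $|z|\le\sigma^{-1/2}$ we have $\nabla\varphi(m+\sigma z)=\nabla\varphi(m)+o(1)$. The weight $\partial_y\Phi$ is nonnegative and nonincreasing in $y$. Its integral over this region, multiplied by $\sigma^k/Z_\sigma$, therefore lies between
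$$\partial_yf_\sigma(x,\varphi(m)+\omega_\sigma)-o(1)\quad\text{and}\quad\partial_yf_\sigma(x,\varphi(m)-\omega_\sigma).$$
The functions $f_\sigma$ are concave in $y$ and converge locally uniformly to $y$. Comparing derivatives with difference quotients gives $\partial_yf_\sigma\to1$ locally uniformly on $(0,\infty)^2$. ∎

Let $x_h$ be the density, with respect to $d^E$, of the absolutely continuous part of $d^h$.

**Lemma 3.** *Under Assumption 2, there are $K,\Lambda$, depending only on the MDP, with the following properties. The $p_0$-densities of $d^h$ and $d^E$, and the ratio $x_h$, lie in $[1/K,K]$. The map $h\mapsto x_h$ is $C^1$ in supremum norms, and $|Dx_h[v]|\le\Lambda\|v\|_\infty\,x_h$.*

**Proof.** Let $B\ge1$ bound the transition density, and let $L$ bound its gradient in the action. Let $P_h$ be the integral operator with kernel $\mathbb E\,p_M(s'|s,h(s)+\sigma\xi)$, where $\xi\sim\varphi$. It has norm at most one on $L^1(p_0)$. As an operator from $L^1$ to $L^\infty$, it has norm at most $B$, is $C^1$ in $h$, and satisfies $\|DP_h[v]\|\le L\|v\|_\infty$.

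The $p_0$-density of $d^h$ solves $d^h=(1-\gamma)+\gamma P_hd^h$, so it lies in $[1-\gamma,B]$. The same holds for the expert. By the Neumann series, $d^h$ is $C^1$ into $L^1$, and
$$\|Dd^h[v]\|_1\le\frac{\gamma L\|v\|_\infty}{1-\gamma}.$$
Substituting into the fixed-point equation shows that it is $C^1$ into $L^\infty$, with $\|Dd^h[v]\|_\infty\le\gamma LB\|v\|_\infty/(1-\gamma)$. Take $K=B/(1-\gamma)$ and $\Lambda=\gamma LB/(1-\gamma)^2$. ∎

### A.2 Proof of Theorem 1 and Corollary 1

Homogeneity and $\Phi(\cdot,0)=0$ give
$$J_\sigma(h)=\mathbb E_{d^E}\,G_\sigma(x_h(s),h(s);q_s),\qquad \mathbb E_{d^E}\,x_h\le1.$$
Fix $A>1$. We compare $G_\sigma/Z_\sigma$ with $x_h^\beta q_s(h(s))^{1-\beta}$, using the convention $0^0=1$. For all small $\sigma$, Lemma 2 gives the following, with $C$ independent of $A$.

- Where $1/A\le x_h\le A$, the difference is uniformly $o(1)$.
- Where $x_h>A$, both are at most $Cx_hA^{\beta-1}$, because concavity gives $G_\sigma(x)\le(x/A)G_\sigma(A)$.
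- Where $x_h<1/A$, both are at most $CA^{-\beta}$, by monotonicity.

Therefore
$$\Big|\frac{J_\sigma(h)}{Z_\sigma}-\mathbb E_{d^E}\big[x_h^\beta q_s(h(s))^{1-\beta}\big]\Big|\le o(1)+CA^{\beta-1}+CA^{-\beta}\,d^E(x_h<1/A).$$
If $\beta>0$, letting $A\to\infty$ proves (a). If $\beta=0$, Assumption 1 gives $d^E(x_h<1/A)\le d^E(b<1/A)\to0$. This proves (b), and Lemma 1 then gives Corollary 1.

For a Gaussian expert, put $\lambda=\sigma/\tau$ and $g_\lambda(x,u)=G_\lambda(x,u;\varphi)/Z_\lambda$. Rescaling the action gives
$$J_\sigma(h)=Z_\lambda\,\mathbb E_{d^E}\,g_\lambda(x_h,e/\tau).\tag{2}$$
By Lemma 3, this is $C^1$ on $\mathcal H$, with
$$DJ_\sigma(h)[v]=Z_\lambda\,\mathbb E_{d^E}\big[\partial_xg_\lambda\,Dx_h[v]+\nabla_ug_\lambda\cdot v/\tau\big].\tag{3}$$
By Lemmas 2 and 3, the first term in the expectation is $o(1)\|v\|$. The second is $\nabla\varphi(e/\tau)\cdot v/\tau+o(1)\|v\|$, uniformly for bounded $h$. Finally, $Z_\lambda/Z_\sigma\to\tau^{-k}$ by Lemma 1, and $M=\tau^{-k}\mathbb E_{d^E}\varphi(e/\tau)$. This proves (c). ∎

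## B Analysis of Training Failure

### B.1 Proof of Theorem 2

Put $R=\max\{1,\|e_0\|\}$, and let $\tau\le1$. Constants below do not depend on $\tau$.

**The limiting iteration.** By Theorem 1, $\hat J$ converges to
$$F(h)=\mathbb E_{d^E}\exp(-|e|^2/2\tau^2).$$
The Hessian of $a\mapsto\exp(-|a|^2/2\tau^2)$ has norm at most $\tau^{-2}$. Hence $\nabla F$ is $\tau^{-2}$-Lipschitz. The proximal objective for $F$ is therefore strongly concave, and its maximizer is a 2-Lipschitz function of $h_n$.

By induction, each iterate for $\hat J$ converges as $\sigma\to0$ to the corresponding exact iterate for $F$. This uses Theorem 1(b) for proximal steps and Theorem 1(c) for gradient steps. For fixed $\tau$, only finitely many steps are involved. It therefore suffices to prove the bounds for $F$, with a strict margin around the threshold $\varepsilon\tau$.

**Two monotone quantities.** Both updates make $F(h_n)$ nondecreasing. Define
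$$A(h)=-\langle e,\nabla F(h)\rangle=\mathbb E_{d^E}\Big[\frac{|e|^2}{\tau^2}\exp(-|e|^2/2\tau^2)\Big].$$
Cauchy–Schwarz gives $\|\nabla F\|^2\le A/\tau^2$. A gradient step thus satisfies
$$\|e_{n+1}\|^2=\|e_n\|^2-2\eta A(h_n)+\eta^2\|\nabla F(h_n)\|^2\le\|e_n\|^2-\eta A(h_n).$$
A proximal step satisfies $e_n=e_{n+1}-\eta\nabla F(h_{n+1})$, so $\|e_{n+1}\|^2\le\|e_n\|^2-2\eta A(h_{n+1})$. In both cases,
$$\|e_n\|\le R,\qquad\sum_{n\ge1}A(h_n)\le R^2/\eta.\tag{4}$$

**Upper bound.** Put $t=\varepsilon\tau/2$, and suppose that $\|e_n\|_\infty\ge t$. If $|e_n|\ge t/2$ everywhere, then $A(h_n)\ge\varepsilon^2F(h_0)/16$.

Otherwise, connectedness gives a state where $|e_n|=3t/4$. On the ball of radius $t/(4R)$ around it, $t/2\le|e_n|\le t$. Since $d^E\ge(1-\gamma)p_0$, this gives $A(h_n)\ge c\tau^d$.

By (4), the error falls below $\varepsilon\tau/2$ within
$$\frac{C\,\tau^{-2}}{\min\{F(h_0),\tau^d\}}\tag{5}$$
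steps, where $C$ depends on $h_0$ only through $R$.

Now choose a state minimizing $|e_0|$. The ball of radius $\tau^2/R$ around it gives $F(h_0)\ge c\tau^{2d}\exp(-\Delta^2/2\tau^2)$. If $\Delta=0$, the ball of radius $\tau/R$ gives $F(h_0)\ge c\tau^d$. Both upper bounds follow.

**Lower bound.** There is nothing to prove if $\Delta=0$. Otherwise, take $\tau$ so small that $\Delta-\tau^2>\varepsilon\tau$. Both updates satisfy
$$\|h_{n+1}-h_n\|\le2\eta\|\nabla F(h_n)\|\le R\,F(h_n).$$
For the proximal update, the first inequality follows from $\eta\operatorname{Lip}(\nabla F)\le1/2$.

While $\|h_n-h_0\|\le\tau^2$, we have $|e_n|\ge\Delta-\tau^2$ everywhere. Hence $F(h_n)\le\exp(\Delta-\Delta^2/2\tau^2)$. Leaving this ball takes at least $c\tau^2\exp(\Delta^2/2\tau^2)$ steps, and the target accuracy is not reached inside it. ∎

### B.2 Proof of Theorem 3

**Lemma 4.** *For PLR, $u\mapsto g_\lambda(x,u)$ is radial and log-concave. For fixed $\lambda\le1$ and all $x\in[1/K,K]$,*
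$$c(1+|u|)^{-k}\exp\Big(-\frac{|u|^2}{2(1+\lambda)^2}\Big)\le g_\lambda(x,u)\le C\exp\Big(-\frac{|u|^2}{2(1+\lambda)^2}\Big).$$

**Proof.** Here $\psi(t)=t\log(1+1/t)+\log(1+t)$ and $t\psi'(t)=t\log(1+1/t)$. Set
$$B(t)=\frac{\log(1+t)}{t\log(1+1/t)},\qquad b(t)=\frac{t}{(1+t)\log(1+t)}\ge\frac1{1+t}.$$
Then $tB'/B=b(t)+b(1/t)-1\ge0$. So $t\psi'/\psi=1/(1+B)$ is nonincreasing. It follows that $\log\Phi(x,y)$ is a concave nondecreasing function of $(\log x,\log y)$.

The integrand in
$$Z_\lambda g_\lambda(x,u)=\int\Phi\big(x\lambda^{-k}\varphi((a-u)/\lambda),\varphi(a)\big)\,da$$
is therefore log-concave in $(a,u)$. Integrating a log-concave function over some of its variables preserves log-concavity (Prékopa 1973). Rotation invariance shows that $g_\lambda$ is radial.

For the upper bound, use $\Phi(x,y)\le Cx^\theta y^{1-\theta}$ with $\theta=\lambda/(1+\lambda)$. The resulting Gaussian integral has the stated form, because $\lambda^2/\theta+1/(1-\theta)=(1+\lambda)^2$.

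For the lower bound, use $\Phi(x,y)\ge\Phi(1,1)\min\{x,y\}$. Integrate over the ball with center $u/(1+\lambda)$ and radius $\lambda/(1+|u|)$. On this ball, both $|a|$ and $|a-u|/\lambda$ are at most $|u|/(1+\lambda)+1/(1+|u|)$. ∎

**Lemma 5.** *In the setting of Theorem 3, there is $c_1>0$, independent of $\tau$, such that every $u\in\mathcal H$ with $\|u\|_\infty\ge\varepsilon$ and every $U\ge1$ satisfy*
$$\mathbb E_{d^E}\big[|u|^2\,\mathbf 1\{|u|\le U\}\big]\ge c_1\,d^E(|u|\le U).$$

**Proof.** We restrict to rays from a maximum point, as Brudnyi and Ganzburg (1973) do. By Lemma 3, it suffices to use Lebesgue measure. Let $P=|u|^2$ attain its maximum over $\mathcal S$ at $s_*$. By equivalence of norms on polynomials of degree at most $2p$, there is $t_0>0$, independent of $P$, such that $P\ge P(s_*)/2$ on $\mathcal S\cap B(s_*,t_0)$.

Along each ray from $s_*$ in $\mathcal S$, the set $\{P\le\varepsilon^2/4\}$ is a finite union of intervals. They lie at distances between $t_0$ and $\operatorname{diam}\mathcal S$. At the near endpoint of each interval $I$, we have $P=\varepsilon^2/4$. Equivalence of norms in one variable, after rescaling $I$, gives $\int_IP\ge c\varepsilon^2|I|$.

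The polar weight $t^{d-1}$ is bounded above and below on this range of distances. Integrating over rays gives
$$\int_{\{P\le\varepsilon^2/4\}}P\ge c\varepsilon^2\operatorname{vol}\{P\le\varepsilon^2/4\}.$$
On the rest of $\{P\le U^2\}$, we have $P>\varepsilon^2/4$. ∎

**A uniform drift.** We claim that, for small $\lambda$, there is $c>0$, independent of $\tau$, such that
$$-\langle e,\nabla J_\sigma(h)\rangle\ge c\,J_\sigma(h)\qquad\text{if }\|e\|\le R\text{ and }\|e\|_\infty\ge\varepsilon\tau.\tag{6}$$
Put $u=e/\tau$ and $U^2=\Lambda R+2$. By (3), the left side is at least $Z_\lambda\mathbb E_{d^E}I$, where
$$I=-u\cdot\nabla_ug_\lambda-\Lambda R\,x\,\partial_xg_\lambda.$$

By Lemma 4, $-u\cdot\nabla_u\log g_\lambda$ is nondecreasing in $|u|$. By Lemma 2, its value at $|u|=U$ is at least $U^2-1$ for small $\lambda$, uniformly over $x\in[1/K,K]$. Also, $x\,\partial_xg_\lambda\le g_\lambda$. Thus $I\ge g_\lambda$ where $|u|>U$.

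Let $c_2=\min_{|u|\le U}\varphi(u)$. Where $|u|\le U$, Lemma 2 gives, for small $\lambda$,
$$g_\lambda\le1,\qquad I\ge c_2|u|^2-c_1c_2/2.$$
By Lemma 5, the integral of $I$ over this region is at least $c_1c_2/2$ times that of $g_\lambda$. Together with (2), this proves (6). None of the restrictions on $\lambda$ depends on $\tau$.

**Time bounds.** The flow is $\dot h=\nabla J_\sigma/2$, so $J_\sigma$ is nondecreasing along it. Before time $T$, Eq. (6) keeps $\|e\|<R$ and gives $\frac{d}{dt}\|e\|^2\le-cJ_\sigma(h_0)$.

In the other direction,
$$\|h_t-h_0\|^2\le t\int_0^t\|\dot h\|^2\le t\,J_\sigma(h_t).$$
If the closed ball of radius $b$ around $h_0$ contains no policy of the target accuracy, it follows that
$$\frac{b^2}{\sup_{\|h-h_0\|\le b}J_\sigma(h)}\le T\le\frac{R^2}{c\,J_\sigma(h_0)}.\tag{7}$$
The upper bound needs no such ball.

Apply Lemma 4 on a ball of states of radius proportional to $\tau^2$ around a minimizer of $|e_0|$. This gives
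$$J_\sigma(h_0)\ge c\tau^{2d+k}\exp\big(-\Delta^2/2(\sigma+\tau)^2\big).$$
If $\Delta>0$ and $b=\tau^2$, the supremum in (7) is at most $C\exp(-\Delta^2/2(\sigma+\tau)^2)$. This proves the first assertion.

**Full-rank contact.** Cover the zeros of $e_0$ by finitely many boxes, on each of which some $k\times k$ block of the Jacobian stays close to an invertible matrix. Choose a small fixed $b<\|e_0\|_\infty/2$. For $\|h-h_0\|\le b$, the map $e$ is uniformly bi-Lipschitz in those $k$ coordinates on each box, and $|e|$ is bounded away from zero on the rest of $\mathcal S$.

Fubini's theorem gives $\operatorname{vol}\{|e|\le t\}\le Ct^k$ for all $t>0$. Lemma 4 then gives $J_\sigma(h)\le C\tau^k$ on this ball. Near an interior zero, the implicit function theorem gives $\operatorname{vol}\{|e_0|\le\tau\}\ge c\tau^k$, so $J_\sigma(h_0)\ge c\tau^k$. Now (7) yields $T=\Theta(\tau^{-k})$. ∎

### B.3 Proof of Corollary 2

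Fix $h_0$. By Theorem 2, for all small $\tau$ and then all small $\sigma$, the run fails exactly when $\Delta>0$. Apply the reverse Fatou lemma to the absolute difference of these two indicators, first in $\sigma$ and then in $\tau$. For Theorem 3, bounded convergence in $\tau$ suffices.

In the affine example, contact is invariant under scaling $(b,W)$. We may therefore take independent standard Gaussian entries. If $k>d$, then $b$ is almost surely outside the range of $W$.

If $k\le d$, the zero of $b+Ws$ nearest the origin has squared norm $b^\top(WW^\top)^{-1}b$. Condition on $b$ and rotate it to the first coordinate axis. The reciprocal of $((WW^\top)^{-1})_{11}$ is the squared distance of the first row of $W$ from the span of the other rows. Its law is $\chi^2_{d-k+1}$, whatever the value of $b$. Since $|b|^2\sim\chi^2_k$, the formula follows. ∎

### B.4 Proof of Proposition 1

For PLR, $\Phi$ is symmetric. Exchange the two policies in (2). With $\lambda=\tau/\sigma$ and $u=e/\sigma$, this gives
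$$J_\sigma(h)=Z_\lambda\,\mathbb E_{d^h}\,g_\lambda(1/x_h,u).$$
Lemmas 2 and 3 give the first claim.

Let $\|e\|\le\min\{\sigma,1/\Lambda\}$, and put $\zeta=Dx_h[e]/x_h$. Then $|u|\le1$, $|\zeta|\le1$ and $\mathbb E_{d^h}\zeta=0$. Differentiating and applying Lemma 2 gives, uniformly on this ball,
$$-\frac{\langle e,\nabla J_\sigma\rangle}{Z_\lambda}=\mathbb E_{d^h}\big[|u|^2\varphi(u)+\zeta\,(\varphi(0)-\varphi(u))\big]+o(1).$$
We have $\varphi(u)\ge0.6\,\varphi(0)$ and $\varphi(0)-\varphi(u)\le\varphi(0)|u|^2/2$. The expectation is therefore at least $0.1\,\varphi(0)\,\mathbb E_{d^h}|u|^2$.

While $\|e\|_\infty$ exceeds a fixed accuracy, Assumption 3 bounds this quantity below by a positive constant. During that time $\|e\|^2$ decreases at rate at least $cZ_\lambda\ge c'\tau^k$. ∎

## C Analysis of the Two Remedies

### C.1 Proof of Theorem 4

(a) Relative to a common dominating measure, let $\mu$ be the density of $d^h$, and let $\nu$ be that of $\exp(-|e|^2/2\tau^2)\,d^E$. Put $N(h)=\int\mu^{1-\alpha}\nu^\alpha$. By Theorem 1(a), $\hat h_\sigma$ maximizes $N$ up to $o(1)$. A $\delta$-good policy has $N\ge\int\min\{\mu,\nu\}\ge1-2\delta$. Hence $N(\hat h_\sigma)\ge1-2\delta-o(1)$.

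Put $m=\min\{\alpha,1-\alpha\}$. We use the refined Young inequality (Kittaneh and Manasrah 2010):
$$(1-\alpha)\mu+\alpha\nu-\mu^{1-\alpha}\nu^\alpha\ge m(\sqrt\mu-\sqrt\nu)^2.$$
For $\alpha\le1/2$, this is the weighted AM–GM inequality for $\mu$ and $\sqrt{\mu\nu}$; the other case is symmetric. Integrating and applying Cauchy–Schwarz gives
$$\|\mu-\nu\|_1\le2\sqrt{(1-N)/m}.$$

Since $\nu\le d^E$ and $\int\nu|e|\le\tau$,
$$\mathbb E_{d^E}f(s,h_E(s))-\mathbb E_{d^h}f(s,h(s))\le\Big(1-\int\nu\Big)+\tau+\int(\nu-\mu)_+=\tau+\int(\mu-\nu)_+.$$
The two action noises add at most $(\sigma+\tau)\sqrt k$. This proves (a).

(b) We adapt the absorbing-state construction familiar from lower bounds for cloning (Ross and Bagnell 2010). The states are $0,1,2,\dagger$. Let $\nu=(1-3\delta/2,\ \delta/2,\ \delta,\ 0)$. The initial state is $\dagger$ with probability $\delta$, and is otherwise drawn from $\nu$.

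The state $\dagger$ is absorbing. An action $a>1/2$ at state $1$ leads to $\dagger$. Every other transition from $\{0,1,2\}$ draws a new state from $\nu$. Set
$$f=\mathbf 1\{s\ne\dagger\},\qquad h_E=(0,0,1,0),\qquad\mathcal H=\{(0,\theta,\theta,0):\theta\in\mathbb R\}.$$
Assumption 1 holds because $p_0$ has full support.

Suppose that a policy plays $a>1/2$ at state $1$ with probability $t$. Its discounted mass outside $\dagger$ is
$$\frac{(1-\delta)(1-\gamma)}{1-\gamma+\gamma t\delta/2},\tag{8}$$
distributed in proportion to $\nu$. For the expert, $t\to0$ as $\tau\to0$. For $\theta=0$, $t\to0$ as $\sigma\to0$, and the mean differs from $h_E$ only at state $2$. So $\theta=0$ is $\delta$-good for small $\tau$.

Up to a positive factor and an additive constant, $M$ equals
$$\exp(-\theta^2/2\tau^2)+2\exp(-(\theta-1)^2/2\tau^2).$$
For small $\tau$, its supremum over $\theta\le3/4$ is strictly below its value at $\theta=1$. By Theorem 1(b), $\hat h_\sigma$ has $\theta>3/4$ for small $\sigma$, so its value of $t$ tends to one. Subtracting (8) at $t=1$ from (8) at $t=0$ gives the stated gap. ∎

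### C.2 Proof of Proposition 2

Write $a_1=h_E(s_1)+\tau\xi$ with $\xi\sim\varphi$. The new error satisfies $e_0'(s_1)=\tau\xi$. For $\tau\le1$, its norm is at most some $R\ge1$ depending only on $\|e_0\|$, $|\xi|$ and $\inf_s\kappa(s,s)$.

The ball of radius $\tau/R$ around $s_1$ gives
$$F(h_0')\ge c(\tau/R)^d\exp\big(-(1+|\xi|)^2/2\big).$$
By (5), $T\le C(\|e_0\|,|\xi|)\,\tau^{-d-2}$ for all small $\sigma$, with $C$ independent of $s_1$. The reverse Fatou lemma gives
$$\limsup_{\sigma\to0}\Pr(\text{failure})\le\Pr\big(C(\|e_0\|,|\xi|)>\tau^{d+2}N_\tau\big).$$
The right side tends to zero as $\tau\to0$. ∎

## D Representative Reward Functions

| Reward | Order $\alpha$ | Deterministic limit under coverage |
|---|---|---|
| $-\log(1-D)$ | 1 | Modal cloning |
| $\min\{-\log(1-D),c\}$ | 1 | Modal cloning |
| $D$ and $e^D-1$ | 1 | Modal cloning |
| $D^2$ | 2 | Modal cloning |
| $Dw^2/(1+w^2)$ (Chirra et al. 2025) | 3 | Modal cloning |
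| $\sqrt D$ | 1/2 | $\int\sqrt{d^h\,d^E\,q_s(h(s))}$ |

The rewards $\log D$, $\log D-\log(1-D)$ and $-1/D$ are unbounded below and fall outside Definition 1.

## E Related Works

The model and the question of DE-GAIL's failure probability come from Wang et al. (2024). Their disparity event concerns one sampled state, whereas the event in Corollary 2 concerns all states at once. Han and Yang (2026) study the noise of policy-gradient estimators for fixed rewards.

Chen et al. (2020), Zhang et al. (2020), Guan, Xu, and Liang (2021), and Zhou et al. (2026) prove convergence for restricted or regularized reward classes. They do not treat the optimal JS discriminator with vanishing policy noise. Xu, Li, and Yu (2020) bound the return gap by $O(\sqrt{D_{\rm JS}}/(1-\gamma))$. Theorem 4 determines when a guarantee of this form survives the deterministic limit. Simchowitz, Pfrommer, and Jadbabaie (2025) prove a different, statistical obstruction for deterministic imitators trained offline.

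Arjovsky and Bottou (2017) showed that JS saturates for singular distributions. Corollary 1 gives the next term for policy occupancies. Mode seeking by divergences is studied by Ke et al. (2019), Ghasemipour, Zemel, and Gu (2019), and Li and Farnia (2023), and Shannon et al. (2020) classify divergences by their tails. The new feature of Theorem 1 is that the learner's state distribution disappears, exactly when $\alpha\ge1$. The opposite limit in Proposition 1 resembles the agreement rewards of Reddy, Dragan, and Levine (2020) and Ciosek (2022).

For a Gaussian expert, $M$ is a correntropy (Liu, Pokharel, and Príncipe 2007; Feng, Fan, and Suykens 2020). Pairing the gradient of such a loss with the parameter error is a standard device in robust regression (Mei, Bai, and Montanari 2018). Theorem 2 combines it with monotonicity of the objective and connectedness of the state space to obtain the contact criterion.
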